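\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath, amssymb, amsthm, amsfonts}
\usepackage{mathtools}
\usepackage{bbm}
\usepackage{hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\Iset}{\mathcal{I}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\Gmix}{\mathsf{G}}

\title{The Critical Depth for Wasserstein Limits of\\ Graph Neural Network Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

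\begin{document}

\maketitle

\begin{abstract}
We determine the depth at which the features of a polynomial graph neural network stop obeying a central limit theorem. Let $A$ be the adjacency matrix of a stochastic block model whose degree parameter $\nu$ tends to infinity, however slowly. For fixed $k$, the normalized empirical measure of the rows of $A^kX$ is known to approach a Gaussian mixture in $W_1$. When $\nu^2\log\nu\ll\log n$, we show that convergence in $W_p$ holds up to depth $(2e/p)\,\nu^2\log\nu$ and fails beyond it. We also find the sharp constant for denser graphs. There is no depth limit at all once $\nu$ exceeds $\sqrt{2\log n/\log\log n}$ by a fixed factor. Past the threshold for $p=1$, almost every node receives almost all of its input from a vanishing fraction of the graph, and even weak convergence can fail. In place of moment calculations, the proof uses $\ell^q\to\ell^p$ bounds on powers of the centered adjacency matrix, which hold even when that matrix does not concentrate in spectral norm.
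\end{abstract}

\section{Introduction}

The features computed by a graph neural network (GNN) are a basic example of dependent data. In a polynomial GNN of depth $k$, they are the rows of $A^kX$, where $A$ is the adjacency matrix and $X$ holds the inputs. For community-based graphs with degrees of order $\nu\to\infty$, Vinas and Amini~\cite{VA25} proved that, for fixed $k$, the empirical measure of the centered and scaled rows converges in $W_1$ to a Gaussian mixture. In~\cite{AV26}, the same authors give a general criterion for $W_1$ concentration of dependent data: it suffices that the empirical moments concentrate and satisfy sub-Gaussian bounds up to a growing order. Neither result says how large $k$ may be, although the effect of depth is the main reason to study these features.

Analyses of growing depth in~\cite{Wu23,Wang24} concern classification error, and assume degrees of order at least $\log n$ and $\log^2n$, respectively. At bounded degree, \cite{Bar26} studies the depth of a different, statistically derived, message-passing rule. The difficulty with $A^k$ on sparse graphs comes from hubs. A vertex of degree $\Delta$ creates an eigenvalue near $\sqrt\Delta$, and for slowly growing $\nu$ these eigenvalues are far larger than those of $\ex A$~\cite{KS03,BBK19}. Perturbation in spectral norm is then of no use.

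In this paper, we locate the critical depth in every regime $1\ll\nu\ll n$ and for every $W_p$. Its value can be guessed as follows. A fraction $\exp(-s\nu^2\log\nu)$ of the vertices have degree $s\nu^2$, and such a vertex has $s^{k/2}$ times the usual number of walks of length $k$. These vertices take over the $p$th moment when $k>\frac{2s}{p\log s}\nu^2\log\nu$, and the best choice is $s=e$, provided that the graph is large enough to contain them. Competitions of this type are familiar from the parabolic Anderson model~\cite{GM90}, and localization on hubs has been observed for eigenvector centrality~\cite{MZN14}. We prove that no other structure acts earlier, that the fluctuations stay Gaussian all the way to this depth, and that for $p=1$ the transition affects typical nodes.

The main technical step is an $\ell^q\to\ell^p$ bound for powers of the centered adjacency matrix. Vertices of irregular degree are sparse in most neighborhoods, which lets us transfer spectral bounds on subgraphs from $\ell^2$ to every $\ell^r$ with $1<r<\infty$. We then add the hubs in order of degree, and use the gap between $q$ and $p$ to weigh each group by its rarity.

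\section{Preliminaries}

Fix a probability vector $\pi\in\reals^L$ and a symmetric matrix $B\in\reals^{L\times L}$, both with positive entries. The labels $z_1,\dots,z_n$ are i.i.d.\ with law $\pi$. Given the labels, the edges $\{i,j\}$, $i\ne j$, appear independently with probabilities $\nu B_{z_iz_j}/n$, where $\nu=\nu_n\to\infty$ and $\nu=o(n)$. We write $A$ for the adjacency matrix and $d_i$ for the degrees.

After rescaling $\nu$, we assume that $J=B\diag(\pi)$ has spectral radius one. For a single class, $\nu$ is then the average degree, up to a factor $1-1/n$. Let $u>0$ satisfy $Ju=u$ and $\sum_a\pi_au_a^2=1$. By Perron--Frobenius, $J^k$ converges exponentially fast to $J^\infty=uu^\top\diag(\pi)$.

Given $(A,z)$, the rows $X_i\in\reals^d$ of $X$ are independent. The law of $X_i$ depends only on $z_i$ and has finite moments of all orders. The class means are the rows $M_a$ of $M\in\reals^{L\times d}$. The features at depth $k$ are the rows $H_i^{(k)}$ of $H^{(k)}=A^kX$, and $\bar H_a^{(k)}$ is their average over class $a$.

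For functions on $[n]$ we use the normalized quantities $\norm f_p^p=\frac1n\sum_i|f_i|^p$ and $\ip{f,g}=\frac1n\sum_if_ig_i$. For an $n\times n$ matrix $F$, the operator norms are $\norm F_{q\to p}$ and $\norm F_p=\norm F_{p\to p}$. The symbol $\ind_W$ denotes both the indicator of $W\subset[n]$ and the corresponding projection, and $F_W=\ind_WF\ind_W$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\norm{\ind_W}_{q\to p}\le(|W|/n)^{1/p-1/q},\qquad q\ge p.
\end{equation}
If $F$ is symmetric, every $\norm F_p$ is at most its largest absolute row sum. We abbreviate ``with probability tending to one'' as w.h.p. Constants $c,C>0$ may depend on the model and on fixed parameters, but not on $n$ or $k$.

\subsection{The Critical Constant}

\begin{definition}[Depth Scale]
Let $\tau=\nu^2\log\nu$. We assume throughout that $\alpha=\lim(\log n)/\tau$ exists in $[0,\infty]$, and set
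\[
\kappa=\inf_{1<s<\alpha}\frac{2s}{\log s}=
\begin{cases}
\infty,&\alpha\le1,\\
2\alpha/\log\alpha,&1<\alpha<e,\\
2e,&\alpha\ge e.
\end{cases}
\]
\end{definition}

The limit always exists along a subsequence. As we will see, vertices of degree at least $s\nu^2$ are present when $s<\alpha$ and absent when $s>\alpha$. The value $\alpha=1$ corresponds to $\nu\sim\sqrt{2\log n/\log\log n}$.

We need one result on random matrices, due to Le, Levina and Vershynin~\cite{LLV17}, which extends work of Feige and Ofek~\cite{FO05}.

\begin{lemma}[Regularized Concentration~\cite{LLV17}]\label{lem:llv}
Let $A$ have independent edges with probabilities $p_{ij}$, and let $D=\max np_{ij}$. With probability at least $1-1/n$, the following holds for every set of at most $10n/D$ vertices. If deleting the edges incident to that set leaves a graph with adjacency matrix $A'$ and maximum degree $D'$, then $\norm{A'-\ex A}_2\le C(\sqrt D+\sqrt{D'})$.
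\end{lemma}

\section{Main Results}

Given a scale $\theta>0$, consider the joint empirical measure of labels and fluctuations,
\[
\mu_{n,k}=\frac1n\sum_{i=1}^n\delta_{(z_i,Y_i^{(k)})},\qquad
Y_i^{(k)}=\frac{\sqrt\nu}{\theta^k}\bigl(H_i^{(k)}-\bar H_{z_i}^{(k)}\bigr).
\]
We compare it, in the $p$-Wasserstein distance $W_p$ on $\reals^{1+d}$, with the Gaussian mixture
\[
\Gmix_k=\sum_{a=1}^L\pi_a\,\delta_a\otimes N(0,\Sigma_{a,k}),\qquad
\Sigma_{a,k}=(J^{k-1}M)^\top\diag(J_{a1},\dots,J_{aL})\,J^{k-1}M.
\]

\begin{theorem}\label{thm:clt}
Fix $p\in[1,\infty)$. Let $K=\lfloor t\tau\rfloor$ with $0<t<\kappa/p$. If $\alpha<1$, one may instead take $K=\infty$. There is a scale $\theta=\nu(1+o_{\pr}(1))$, which is a function of $(A,z)$ and is the same for all $k$, such that
\[
\sup_{2\le k\le K}W_p(\mu_{n,k},\Gmix_k)\to0\quad\text{in probability.}
\]
\end{theorem}

For fixed $k$ and $p=1$, this is the theorem of~\cite{VA25}, up to the choice of centering and the precise hypotheses. For the converse, we exclude cancellation among the inputs by the following condition.
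\begin{enumerate}[label=(F)]
\item There is a unit vector $v$ such that $v^\top M_a>0$ for all $a$, and $v^\top X_i$ either is almost surely positive or has no atoms.
\end{enumerate}
It holds if the inputs include a positive constant coordinate. It also holds for nondegenerate Gaussian inputs with linearly independent class means.

\begin{theorem}\label{thm:sharp}
Assume \textup{(F)} and $\alpha>1$. Fix $p\in[1,\infty)$ and $t>\kappa/p$. For every sequence $k=k_n\ge t\tau$, the empirical measure of $H_i^{(k)}/\norm{H^{(k)}}_p$ converges weakly to $\delta_0$ in probability.

Consequently, whatever class-wise centering and scalar normalization are used, every $W_p$ limit of the joint empirical measure is a point mass within each class.
\end{theorem}

Thus, for $\alpha>1$ and under (F), the depth $(\kappa/p)\,\nu^2\log\nu$ is a sharp threshold. The proof also shows that $\norm{Y^{(k)}}_p\to\infty$ when $k\sim t\tau$ and $\kappa/p<t<\kappa$. For every $t\in(0,\kappa)$, therefore, $W_1$ convergence holds while all high moments diverge. The tail condition of~\cite{AV26} fails throughout this range.

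\subsection{Typical Nodes and Infinite Depth}

A Wasserstein limit can be destroyed by a few outlying nodes. The next result shows that at depth $\kappa\tau$ the behavior of typical nodes changes as well. In the spirit of~\cite{Xu18}, define the influence of a set $W$ on node $i$, and its average over nodes, by
\[
I_k(i,W)=\frac{\sum_{j\in W}(A^k)_{ij}}{\sum_j(A^k)_{ij}},\qquad
I_k(W)=\frac1n\sum_{i=1}^nI_k(i,W),
\]
with $0/0=0$.

\begin{theorem}\label{thm:typical}
Fix $t\in(0,\infty)$.
\begin{enumerate}[(a)]
\item \textbf{Diffuse Influence:} If $t<\kappa$, then $\sup_{2\le k\le t\tau}I_k(W_n)\to0$ in probability, for any random sets $W_n$ of size $o(n)$.
\item \textbf{Condensed Influence:} If $t>\kappa$, there is a random set $S$, of size at most $n\exp(-\nu^{3/4})$ w.h.p., such that $\inf_{k\ge t\tau}I_k(S)\to1$ in probability.
\item \textbf{No Weak Limit:} Let $t>\kappa$, $k\sim t\tau$ and $X_i\equiv1$. For every choice of random $b_1,\dots,b_L>0$, depending on $n$, the expected empirical measures of $\sqrt\nu\,(H_i^{(k)}/b_{z_i}-1)$ are not tight.
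\end{enumerate}
\end{theorem}

For $t<\kappa$, the measures in (c) converge to a Gaussian mixture when $b_a=\bar H_a^{(k)}$. We do not identify the true scale or law of the fluctuations above the threshold, and we do not treat the critical window.

Letting $k\to\infty$ in Theorem~\ref{thm:clt} gives a limit theorem for the leading eigenvector. It holds down to the density at which, by~\cite{KS03}, hubs take over the leading eigenvalue of the Erd\H{o}s--R\'enyi graph.

\begin{corollary}\label{cor:eig}
Let $\varphi\ge0$ be a leading eigenvector of $A$ with $\norm\varphi_2=1$, and let $\bar\varphi_a$ be its class averages. If $\alpha<1$, then for every $p<\infty$ the empirical measure of $(z_i,\sqrt\nu(\varphi_i-\bar\varphi_{z_i}))$ converges in $W_p$, in probability, to $\sum_a\pi_a\,\delta_a\otimes N(0,\sum_bJ_{ab}u_b^2)$. If $\alpha>1$, then w.h.p.\ a set of $o(n)$ vertices carries a fraction $1-o(1)$ of $\norm\varphi_1$.
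\end{corollary}

\section{Powers of the Centered Adjacency Matrix}

Let $Z\in\{0,1\}^{n\times L}$ be the class membership matrix, and write
\[
T=A/\nu=R+E,\qquad R=ZBZ^\top/n.
\]
To prove the main results, we must control $E^j$ for $j$ of order $\tau$, although $\norm E_2$ may diverge. We condition on labels whose class proportions are within $n^{-1/3}$ of $\pi$, which is the case w.h.p. Put
\[
\beta=\max_{a,b}B_{ab}\ge1,\qquad\delta=\nu^{-1/10},\qquad m=2\lceil\log^3\nu\rceil.
\]

Let $N_{ib}$ be the number of neighbors of $i$ in class $b$. Call $i$ \emph{regular} if $|N_{ib}-\nu J_{z_ib}|\le\delta\nu J_{z_ib}$ for all $b$. A regular vertex has $c\nu\le d_i\le2\beta\nu$, and
\begin{equation}\label{eq:regular}
(TZu)_i\le(1+\delta)(Zu)_i.
\end{equation}
Let $\Iset$ be the set of irregular vertices, and let $S\supset\Iset$ be the set of vertices within distance $m$ of $\Iset$. Let $\Cset$ be the set of \emph{crowded} vertices, those with more than $\nu^{3/2}$ irregular vertices within distance $m$. Finally, let
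\[
U_s=\{i:d_i\le s\nu^2\},\qquad V_s=U_s\setminus(\Cset\cap\Iset).
\]
We only use values of $s$ bounded away from zero, so that $\Iset^c\subset V_s$ for large $n$.

\begin{lemma}\label{lem:structure}
Fix $\eta>0$. The following hold w.h.p.
\begin{enumerate}[(a)]
\item $|S|\le n\exp(-\nu^{3/4})$. If $\nu>\log^2n$, then $\Iset=\emptyset$.
\item If $\nu\le\log^2n$, every ball of radius $m$ contains at most one cycle.
\item $|\Cset|\le n\exp(-\nu^{2.2})$. In particular, $\Cset=\emptyset$ if $\alpha<\infty$.
\item $|U_s^c|\le n\exp(-(1-\eta_n)s\tau)$ for all $s\ge\eta$, where $\eta_n\to0$. In particular, $U_s=[n]$ for any fixed $s>\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Chernoff's bound, $N_{ib}$ differs from $\nu J_{z_ib}$ by more than $\frac12\delta\nu J_{z_ib}$ with probability at most $\exp(-c\nu^{0.8})$. Summing over paths that end at an irregular vertex gives $\ex|S|\le n(m+1)(\beta\nu)^mL\exp(-c\nu^{0.8})$. Markov's inequality proves the bound in (a), and that bound is less than one when $\nu>\log^2n$.

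If (b) fails, take two edges outside a breadth-first tree of the offending ball, along with the tree paths to their endpoints. This is a connected subgraph with $v\le4m+1$ vertices and $v+1$ edges. The expected number of such subgraphs is at most
\[
\sum_{v\le4m+1}\binom nv v^{v+2}(\beta\nu/n)^{v+1}\le(C\nu)^{4m+2}/n\to0.
\]

For (c), we may assume that $\nu\le\log^2n$ and that (b) holds. Let $x$ be crowded and let $\ell=\lfloor\nu^{3/2}\rfloor$. The breadth-first paths from $x$ to $\ell$ irregular vertices form a tree with $v\le m\ell+1$ vertices, and these vertices span at most one further edge. At most $2m\ell/\sqrt\nu\le\ell/2$ of them have degree above $\sqrt\nu$ in the tree. So for at least $\ell/2$ tree vertices $i$, the number of neighbors \emph{outside the tree} in some class $b$ differs from $\nu J_{z_ib}$ by more than $\frac12\delta\nu J_{z_ib}$. For a fixed tree, these events are independent of each other and of the tree edges, and each has probability at most $\exp(-c\nu^{0.8})$. By Cayley's formula, the expected number of trees on $v$ vertices containing $x$ is at most $(e\beta\nu)^v$. Hence
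\[
\pr\bigl(x\in\Cset\text{ and (b) holds}\bigr)\le\sum_{v\le m\ell+1}(2e\beta\nu)^v\exp(-c\nu^{0.8}\ell/2)\le\exp(-c'\nu^{2.3}),
\]
and Markov's inequality gives (c).

For (d), we have $\pr(d_i\ge x)\le(e\beta\nu/x)^x$. By Markov's inequality and a union bound, w.h.p.\ at most $nx^2(e\beta\nu/x)^x$ vertices have degree at least $x$, for all integers $x\ge\nu$. Take $x=\lceil s\nu^2\rceil$.
\end{proof}

The next lemma is a version of the star decomposition in~\cite{KS03}. We will use the following observation. If $P,Q$ are symmetric matrices of bounded norm, then
\begin{equation}\label{eq:orth}
\norm{PQ}_2=o(1)\quad\Longrightarrow\quad\norm{P+Q}_2\le\max\{\norm P_2,\norm Q_2\}+o(1).
\end{equation}
Indeed, $(P+Q)^j=P^j+Q^j+o(1)$ for each fixed $j$. It remains to take norms and $j$th roots, and then let $j$ grow.

\begin{lemma}\label{lem:l2}
Fix $\eta>0$. The following hold w.h.p.
\begin{enumerate}[(a)]
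\item $\norm{E_{\Iset^c}}_2\le C\nu^{-1/2}$, and $\norm{E_{\Iset^c}}_r=o(1)$ for each fixed $r\in(1,\infty)$.
\item $\norm{E_{V_s}}_2\le\sqrt s+o(1)$, uniformly in $s\ge\eta$.
\item For fixed $s>0$, we have $\norm{E_{V_s}R}_2=o(1)$, $\norm{T_{V_s}}_2\le\max\{1,\sqrt s\}+o(1)$, and $\norm{T_{U_s}}_2\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:llv} to the set $\Iset$ and restrict to $\Iset^c$. Since $\ex[A\mid z]$ and $\nu R$ differ only on the diagonal, by $O(\nu/n)$, this gives the first claim in (a). The absolute row sums of $E_{\Iset^c}$ are at most $3\beta$, so the second claim follows from Riesz--Thorin interpolation. Applying Lemma~\ref{lem:llv} to $U_s^c\subset\Iset$ gives the last claim in (c).

For (b), we may assume $\nu\le\log^2n$. Let $\Iset'=\Iset\cap V_s$. Two vertices have at most two common neighbors, by Lemma~\ref{lem:structure}(b), and no vertex of $\Iset'$ is crowded. Bounding the row sums of the Gram matrices, we get
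\[
\norm{\ind_{\Iset'}A\ind_{\Iset^c}}_2^2\le s\nu^2+2\nu^{3/2},\qquad\norm{A_{\Iset'}}_2^2\le3\nu^{3/2}.
\]
A symmetric matrix with only two off-diagonal blocks has the norm of either block. Thus $\norm{T_{V_s}-T_{\Iset^c}}_2\le\sqrt s+o(1)$. Also, $\norm{R_{V_s}-R_{\Iset^c}}_2\le2\beta(|\Iset|/n)^{1/2}=o(1)$. Together with (a), this proves (b).

There are no edges between $S^c$ and $\Iset$, so $E_{V_s}\ind_{S^c}=(E_{\Iset^c}-\ind_{\Iset'}R)\ind_{S^c}$ has norm $o(1)$. Since $\norm{\ind_SR}_2=o(1)$, we obtain $\norm{E_{V_s}R}_2=o(1)$. The nonzero eigenvalues of $R$ are those of $BZ^\top Z/n=J+o(1)$. The bound on $T_{V_s}$ now follows from~\eqref{eq:orth}.
\end{proof}

Interpolating Lemma~\ref{lem:l2}(b) directly would lose a power of $\nu$ at every step. The next argument incurs this loss only once in $m$ steps.

\begin{lemma}[From $\ell^2$ to $\ell^r$]\label{lem:lr}
Fix $r\in(1,\infty)$ and $\eta\in(0,1)$, and let $\Lambda=e^{\sqrt\nu}$. W.h.p.,
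\[
\norm{E_{V_s}^j}_r\le\Lambda(\sqrt s+\sqrt\eta)^j\qquad\text{for all }j\ge0\text{ and }\eta\le s\le\log^2\nu.
\]
\end{lemma}

\begin{proof}
Write $F=E_{V_s}$, $F_0=E_{\Iset^c}$ and $\rho=\sqrt s+\sqrt\eta/2$. By Lemma~\ref{lem:l2}, $\norm F_2\le\rho$ and $\norm{F_0}_r\le\rho$. The absolute row sums of $F$ and $T_{V_s}$ are at most $\nu^2$.

Let $1\le b\le m$ and $x\in\Iset\cap V_s$. At most $\nu^{3/2}$ vertices $y\in\Iset$ lie within distance $m$ of $x$, and for these we use $|(F^b)_{xy}|\le\rho^b$. For all other $y$, we have $(T_{V_s}^b)_{xy}=0$, so
\[
|(F^b)_{xy}|=\Bigl|\sum_{a=0}^{b-1}\bigl(F^aR_{V_s}T_{V_s}^{b-1-a}\bigr)_{xy}\Bigr|\le\frac{m\beta\nu^{2m}}n.
\]
By Lemma~\ref{lem:structure}(a), the sum of these entries over $y\in\Iset$ is at most $\eta^m\le\rho^b$. The row sum bound therefore gives
\begin{equation}\label{eq:middle}
\norm{\ind_\Iset F^b\ind_\Iset}_r\le2\nu^{3/2}\rho^b,\qquad0\le b\le m.
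\end{equation}

Expand $F^m$ as a sum over sequences of $m+1$ indices, and group the terms by the first and last index that lies in $\Iset$. This gives
\[
F^m=F_0^m+\sum_{a+b+c=m}P_a\,(\ind_\Iset F^b\ind_\Iset)\,P_c^\top,
\]
where $P_0=\mathrm{Id}$ and $P_a=F_0^{a-1}\ind_{\Iset^c}F$ for $a\ge1$. Both $P_a$ and $P_a^\top$ have $\ell^r$ norm at most $C\nu^2\rho^a$. By~\eqref{eq:middle},
\[
\norm{F^m}_r\le\nu^6\rho^m\le(\sqrt s+\sqrt\eta)^m,
\]
where the last step uses $\rho\le2\log\nu$ and $m\ge\log^3\nu$. Split $F^j$ into blocks of length $m$. The remaining block costs an additional factor of at most $(\nu^2/\eta)^m\le\Lambda$.
\end{proof}

\begin{proposition}\label{prop:key}
Let $p\in(1,\infty)$ and $t,\zeta\in(0,\infty)$ satisfy
\begin{equation}\label{eq:condition}
\frac t2\log\frac s{\zeta^2}<\frac sp\qquad\text{for every finite }s\in(0,\alpha].
\end{equation}
Let $K=\lfloor t\tau\rfloor$. If $\alpha<\zeta^2$, one may instead take $K=\infty$. There is a finite $q>\max\{p,2\}$ such that, w.h.p.,
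\[
\sup_{1\le j\le K}\zeta^{-j}\norm{E^j}_{q\to p}=o(1).
\]
\end{proposition}

\begin{proof}
The left side of~\eqref{eq:condition} minus the right side tends to $-\infty$ as $s\to0$, and does so linearly as $s\to\infty$. By compactness, we can choose $\eta$ small and $q$ large so that, with $\chi=1/p-1/q$,
\begin{equation}\label{eq:slack}
t\log\frac{\sqrt s+2\sqrt\eta}\zeta\le(1-\eta)\chi s-c\qquad\text{for every finite }s\in[0,\alpha].
\end{equation}
In particular, $2\sqrt\eta<\zeta$. If $K=\infty$, we also require $\sqrt\alpha+2\sqrt\eta<\zeta$.

Let $i_*=\lfloor\eta^{-1}\log^2\nu\rfloor$. Starting from $W_0=\Iset^c$, define increasing sets and rates by
\begin{align*}
W_i&=V_{i\eta},&\rho_i&=\sqrt{i\eta}+\sqrt\eta,&&1\le i\le i_*,\\
W_{i_*+1+l}&=U_{2^li_*\eta},&\rho_{i_*+1+l}&=2^l\nu^2,&&l\ge0.
\end{align*}
These sets eventually equal $[n]$. Put $F_i=E_{W_i}$ and $D_i=W_i\setminus W_{i-1}$. For $r\in\{p,q\}$ and $i\ge1$, both $\norm{F_i^j}_r$ and $\norm{F_{i-1}^j}_r$ are at most $\Lambda\rho_i^j$. This follows from Lemmas~\ref{lem:l2}(a) and~\ref{lem:lr} when $i\le i_*$, and from row sums otherwise. We have
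\[
F_i-F_{i-1}=\ind_{D_i}F_i+\ind_{W_{i-1}}F_i\ind_{D_i},\qquad
F_i^j-F_{i-1}^j=\sum_{a=0}^{j-1}F_i^a(F_i-F_{i-1})F_{i-1}^{j-1-a}.
\]
In each resulting product, estimate the factors to the right of $\ind_{D_i}$ in $\ell^q$ and those to its left in $\ell^p$. By~\eqref{eq:holder},
\begin{equation}\label{eq:levels}
\zeta^{-j}\norm{E^j}_{q\to p}\le\bigl(\norm{F_0}_p/\zeta\bigr)^j+2j\Lambda^3\sum_{i\ge1}(\rho_i/\zeta)^j\,(|D_i|/n)^\chi.
\end{equation}
The first term is $o(1)$ uniformly in $j\ge1$. By Lemma~\ref{lem:structure}, if $\alpha<\infty$ then $D_i$ is empty whenever $(i-1)\eta>\alpha$.

Suppose first that $K=\infty$. Boundedly many $D_i$ are nonempty, and each of these has $\rho_i\le\sqrt\alpha+2\sqrt\eta<\zeta$ and $D_i\subset\Iset$. The second term in~\eqref{eq:levels} is then at most $C\Lambda^3\exp(-\chi\nu^{3/4})=o(1)$.

Now let $j\le t\tau$. The prefactor $2j\Lambda^3$ is at most $e^{4\sqrt\nu}$. We bound the summands using Lemma~\ref{lem:structure}.
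\begin{itemize}
\item For $i=1$, we have $\rho_1<\zeta$, so the summand is at most $\exp(-\chi\nu^{3/4})$.
\item For $2\le i\le i_*$, let $s=(i-1)\eta$, which we may assume lies in $[\eta,\alpha]$. Then $\rho_i\le\sqrt s+2\sqrt\eta$ and $|D_i|/n\le e^{-(1-\eta)s\tau}$. Since $(\rho_i/\zeta)^j\le\max\{1,(\rho_i/\zeta)^{t\tau}\}$, the summand is at most $e^{-c\tau}$ by~\eqref{eq:slack}.
\item For $i=i_*+1$, we have $D_i\subset\Cset$, so the summand is at most $\exp(C\tau\log\nu-\chi\nu^{2.2})$.
\item For $i=i_*+1+l$ with $l\ge1$, it is at most $\exp\bigl(C\tau(l+\log\nu)-c2^l\tau\log^2\nu\bigr)$.
\end{itemize}
These bounds sum to $o(e^{-4\sqrt\nu})$, as required.
\end{proof}

\section{Proof of Main Result (Theorem~\ref{thm:clt})}

We now restore the low-rank part $R$. It enters through a renewal equation of fixed dimension. Let $h_k=T^kX$, and write $w_k=T^k\ind$ for the case of constant input.

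\begin{lemma}\label{lem:renewal}
Let $p,\zeta,K$ be as in Proposition~\ref{prop:key}. The following hold w.h.p.
\begin{enumerate}[(a)]
\item If $\zeta<1$, there are a number $\gamma=1+o(1)$, determined by $(A,z)$, and matrices $\tilde c_k=J^kM+o(1)$ such that
\[
\norm{\gamma^{-k}h_k-Z\tilde c_k-EZJ^{k-1}M}_p=o(\nu^{-1/2}),\qquad
\norm{\gamma^{-k}h_k-ZJ^kM}_p=o(1).
\]
All the estimates are uniform over $2\le k\le K$.
\item If $\zeta_1>\zeta>1$, then $\norm{h_k}_p\le C\zeta_1^k$ for all $k\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_k=BZ^\top h_{k-1}/n$. Iterating $h_k=Zc_k+Eh_{k-1}$ gives
\begin{equation}\label{eq:duhamel}
h_k=E^kX+\sum_{j=0}^{k-1}E^jZc_{k-j},\qquad
c_{k+1}=\Phi_k+\sum_{j=0}^{k-1}Q_jc_{k-j},
\end{equation}
where $\Phi_j=BZ^\top E^jX/n$ and $Q_j=BZ^\top E^jZ/n$. By the law of large numbers, $\Phi_0=JM+o(1)$, $Q_0=J+o(1)$ and $\norm X_q\le C$. By Proposition~\ref{prop:key}, $\Phi_j$ and $Q_j$ are $o(1)\zeta^j$ for $1\le j\le K$.

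Replace $\Phi_j$ and $Q_j$ by zero for $j>K$, and define $c_k$ by the resulting recursion. This does not change $c_k$ for $k\le K$. With $\Phi(y)=\sum_j\Phi_jy^j$ and $Q(y)=\sum_jQ_jy^j$, we have, for $y$ near zero,
\[
c(y):=\sum_{k\ge1}c_ky^k=y\,(\mathrm{Id}-yQ(y))^{-1}\Phi(y).
\]
For any fixed $\zeta_1>\zeta$, we have $Q(y)\to J$ and $\Phi(y)\to JM$ uniformly on the disc $|y|\le1/\zeta_1$.

In case (b), $\mathrm{Id}-yJ$ is invertible on this disc. Hence $c(y)$ is analytic and bounded there, and Cauchy's estimate gives $|c_k|\le C\zeta_1^k$. Substituting in~\eqref{eq:duhamel} proves (b).

In case (a), choose $\zeta_1\in(\zeta,1)$ above the moduli of all eigenvalues of $J$ other than $1$. By Rouch\'e's theorem, $\det(\mathrm{Id}-yQ(y))$ has exactly one zero $1/\gamma$ in the disc. This zero is simple and tends to $1$, and it is real by conjugation symmetry. The residue theorem gives
\[
c_k=\gamma^k\Gamma+\frac1{2\pi\mathrm i}\oint_{|y|=1/\zeta_1}\frac{c(y)}{y^{k+1}}\,dy,\qquad
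\Gamma=-\frac\gamma{2\pi\mathrm i}\oint_{|y|=1/\zeta_1}c(y)\,dy.
\]
On the circle, $c(y)$ converges uniformly to $y(\mathrm{Id}-yJ)^{-1}JM$, whose Taylor coefficients are $J^kM$ for $k\ge1$. Comparing with the same formulas for this limit, we find that $\Gamma=J^\infty M+o(1)$ and
\[
c_k-\gamma^k\Gamma=(J^k-J^\infty)M+o(1)\zeta_1^k.
\]
Since $J^k-J^\infty=O(\zeta_1^k)$ and $\sup_k|\gamma^{-k}-1|\zeta_1^k\to0$, it follows that $\tilde c_k:=\gamma^{-k}c_k=J^kM+o(1)$ uniformly.

Given the labels, $\nu(EX)_i$ is a sum of the independent centered variables $(A_{ij}-\nu R_{ij})X_j$, $j\ne i$, and a diagonal term of size $O(\nu|X_i|/n)$. By Rosenthal's inequality, its $q$th moment is $O(\nu^{q/2})$. The same applies to $Z$, so
\begin{equation}\label{eq:onestep}
\norm{EX}_q+\norm{EZ}_q=O_{\pr}(\nu^{-1/2}).
\end{equation}
Applying Proposition~\ref{prop:key} to $E^{j-1}$, we get $\norm{E^jX}_p+\norm{E^jZ}_p=o(\nu^{-1/2})\zeta^j$ for $2\le j\le K$. Divide the first identity in~\eqref{eq:duhamel} by $\gamma^k$. The terms with at least two factors of $E$ sum to $o(\nu^{-1/2})$, and the remaining terms are $Z\tilde c_k+\gamma^{-1}EZ\tilde c_{k-1}$. With~\eqref{eq:onestep}, this proves (a).
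\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Increasing $p$ slightly, we may assume $p>1$. Since $t<\kappa/p$, condition~\eqref{eq:condition} holds with $\zeta=1$, and hence with some $\zeta<1$. If $K=\infty$, take $\zeta\in(\sqrt\alpha,1)$. Apply Lemma~\ref{lem:renewal}(a) and set $\theta=\nu\gamma$.

The rows $G_i$ of $G=\sqrt\nu\,EZ$ are, up to a negligible shift, the centered neighbor counts $(N_{ib})_b$ divided by $\sqrt\nu$. Given the labels, $G_i$ is asymptotically $N(0,\diag(J_{z_i1},\dots,J_{z_iL}))$ by the binomial central limit theorem, because $\nu\to\infty$ and $\nu/n\to0$. Two rows become independent once their common edge variable is removed, which changes each by at most $\nu^{-1/2}$. Empirical averages of bounded Lipschitz functions of $(z_i,G_i)$ therefore have vanishing variance, and the empirical measure converges weakly in probability. By~\eqref{eq:onestep} and $q>p$, it also converges in $W_p$. In particular, the class averages of $G$ tend to zero.

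Subtracting class averages is an operator of $\ell^p$ norm at most $2$, and it annihilates $Z\tilde c_k$. Lemma~\ref{lem:renewal}(a) thus yields
\[
\sup_{2\le k\le K}\norm{Y^{(k)}-GJ^{k-1}M}_p\to0\quad\text{in probability.}
\]
The maps $(a,g)\mapsto(a,gJ^{k-1}M)$ are Lipschitz uniformly in $k$, and they send the limit law of $(z_i,G_i)$ to $\Gmix_k$. The theorem follows.
\end{proof}

\section{Proof of Sharpness (Theorem~\ref{thm:sharp})}

In this section $\alpha>1$, so that $\nu\le\log^2n$ for large $n$. The quantity $\nu^kw_k(i)$ counts walks of length $k$ from $i$. We first bound it from below using walks that travel to a vertex of high degree and then oscillate around it.

\begin{lemma}\label{lem:lower}
Fix $s\in(1,\alpha)$, $p\ge1$ and $t>0$. W.h.p., for all $k\ge t\tau$,
\[
\norm{w_k}_p\ge s^{k/2}e^{-(s+o(1))\tau/p}\qquad\text{and}\qquad w_k(i)\ge s^{k/2}e^{-(s+o(1))\tau}.
\]
The second bound holds outside a set of at most $ne^{-c\nu}$ vertices that does not depend on $k$.
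\end{lemma}

\begin{proof}
For a small $c_0>0$, the graph can be coupled to contain two independent Erd\H{o}s--R\'enyi graphs with edge probability $c_0\nu/n$. Split the vertices into two halves. In the first graph, the degrees from one half into the other are independent. Each equals $x=\lceil s\nu^2\rceil$ with probability at least $(c_0\nu/3x)^xe^{-c_0\nu}=e^{-(s+o(1))\tau}$. Since $s<\alpha$, Chebyshev's inequality gives w.h.p.\ a set $P$ of at least $ne^{-(s+o(1))\tau}\ge n^c$ vertices of degree at least $s\nu^2$. Counting back-and-forth walks shows that $w_j\ge s^{j/2}$ on $P$ for every $j$. This proves the first bound.

Run breadth-first search from $P$ in the second graph. While at most $n/\nu$ vertices have been reached, the next layer is conditionally binomial, with mean at least $2c_1\nu$ times the size of the current layer. It attains half its mean except with probability $\exp(-n^c)$. After at most
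\[
1+\frac{\log(n/|P|)}{\log(c_1\nu)}\le(s+o(1))\nu^2
\]
steps, some layer therefore has at least $n/(2\nu)$ vertices and at least half of all those reached. W.h.p., this layer or the next has at least $cn$ vertices, and one further step leaves at most $ne^{-c\nu}$ vertices unreached. A vertex at distance $r\le(s+o(1))\nu^2$ from $P$ has $w_k(i)\ge\nu^{-r}s^{(k-r)/2}$, which is the second bound.
\end{proof}

\begin{lemma}[Excess Growth]\label{lem:growth}
For each $t_0>\kappa$ there is $s_0>1$ such that the following holds w.h.p. For every $k\ge t_0\tau$ and $j\ge0$,
\[
\norm{w_{k+2j}}_1\ge(1-o(1))s_0^j\norm{w_k}_1.
\]
Moreover, for every $k\ge t_0\tau$, all but $ne^{-c\nu}$ vertices $i$ satisfy $w_k(i)\ge1$ and
\[
w_{k+2j}(i)\ge(1-o(1))s_0^j\,w_k(i)\qquad\text{for all }j\ge0.
\]
The $o(1)$ terms are uniform.
\end{lemma}

\begin{proof}
Choose $s\in(1,\alpha)$ with $\sigma:=\sqrt s\,e^{-s/t_0}>1$, and then $s_0\in(1,\sigma^2)$. Call the vertices outside $U_{s_0}$ \emph{hubs}. Let $w_k^0=T_{U_{s_0}}^k\ind$ be the contribution of the walks that avoid hubs. In any other walk, we may insert $j$ back-and-forth excursions at the first visit to a hub. The original walk and the excursions can be recovered from the result, so
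\begin{equation}\label{eq:insert}
w_{k+2j}\ge s_0^j\,(w_k-w_k^0).
\end{equation}

We claim that, for all $k\ge t_0\tau$ and all $i$ outside a set of size $ne^{-c\nu}$,
\begin{equation}\label{eq:nohub}
\norm{w_k^0}_1\le e^{-c\tau}w_k(i).
\end{equation}
Outside such a set, Lemma~\ref{lem:lower} gives $w_k(i)\ge(\sigma-o(1))^k\ge1$. Separating the walks that meet $\Cset$, we have
\[
\norm{w_k^0}_1\le\norm{T_{V_{s_0}}}_2^k+(k+1)(s_0\nu)^k|\Cset|/n.
\]
The first term is at most $(\sqrt{s_0}+o(1))^k$ by Lemma~\ref{lem:l2}(c). The second is zero if $\alpha<\infty$, and is $o(1)$ if $k\le t_1\tau$ for a fixed $t_1$. This proves~\eqref{eq:nohub} in these two cases.

If $\alpha=\infty$, Lemma~\ref{lem:l2}(c) also gives $\norm{w_k^0}_1\le C_0^k$ for all $k$, with some $C_0\ge1$. Lemma~\ref{lem:lower} with $s=16C_0^2$ gives $w_k(i)\ge(2C_0)^k$ for all $k\ge t_1\tau$, when $t_1$ is large. This completes the proof of~\eqref{eq:nohub}.

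It follows that $\norm{w_k^0}_1\le2e^{-c\tau}\norm{w_k}_1$. By Markov's inequality, $w_k^0\le e^{-c\tau/2}w_k$ after discarding at most $ne^{-c\tau/2}$ further vertices. Both assertions now follow from~\eqref{eq:insert}.
\end{proof}

Regular vertices cannot sustain this growth. A walk of length $m$ that ends outside $S$ visits only regular vertices, so~\eqref{eq:regular} gives the pointwise bound
\begin{equation}\label{eq:far}
T^m\ind_{S^c}\le(1+\delta)^m\frac{\max_au_a}{\min_au_a}\le C,\qquad\text{and hence}\qquad T^k\ind_{S^c}\le Cw_{k-m}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We first show that, w.h.p.\ and uniformly in $k\ge t\tau$,
\begin{equation}\label{eq:condense}
\norm{\ind_{S^c}w_k}_1=o(\norm{w_k}_p).
\end{equation}
Fix $\epsilon>0$. For $k\ge(\kappa+\epsilon)\tau$, the symmetry of $T$, inequality~\eqref{eq:far} and Lemma~\ref{lem:growth} give
\[
\norm{\ind_{S^c}w_k}_1=\norm{T^k\ind_{S^c}}_1\le C\norm{w_{k-m}}_1\le Cs_0^{-m/2}\norm{w_k}_1.
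\]
This proves~\eqref{eq:condense} in that range, which settles $p=1$.

For $p>1$, it remains to treat $t\tau\le k\le(\kappa+\epsilon)\tau$ for one $\epsilon$ of our choice. Since $t>\kappa/p$, Lemma~\ref{lem:lower} gives $\norm{w_k}_p\ge\sigma^k$ for some $\sigma>1$ and all $k\ge t\tau$. Choose $1<\zeta<\zeta_1<\sigma$. By the definition of $\kappa$, we have $\frac\kappa2\log(s/\zeta^2)\le s-\kappa\log\zeta$ for $s\le\alpha$. Thus~\eqref{eq:condition} holds with $(t,p)$ replaced by $(\kappa+\epsilon,1+\epsilon)$, for small $\epsilon$. Lemma~\ref{lem:renewal}(b) then gives $\norm{w_k}_1\le C\zeta_1^k$ for $k\le(\kappa+\epsilon)\tau$, and~\eqref{eq:condense} follows.

Next we pass to general inputs. Given $(A,z)$, the expectation of $\norm{\ind_{S^c}h_k}_1$ is at most $C\norm{\ind_{S^c}w_k}_1$. For a lower bound on $\norm{h_k}_p$, let $\xi_i=v^\top X_i$ with $v$ as in (F). Choose $g\ge0$ of unit dual norm with $\ip{g,w_k}=\norm{w_k}_p$. Then
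\[
\norm{h_k}_p\ge|\ip{T^kg,\xi}|=\norm{w_k}_p\Bigl|\sum_i\omega_i\xi_i\Bigr|,
\]
where $\omega$ is a probability vector determined by $A$. We claim that $\pr(|\sum_i\omega_i\xi_i|\le\epsilon\mid A,z)\to0$ as $\epsilon\to0$, uniformly in $n$, $z$ and $\omega$.

If the $\xi_i$ are positive, this event forces $\{i:\xi_i\le2\epsilon\}$ to have weight at least $1/2$, and Markov's inequality applies. Suppose instead that they have no atoms. If $\max_i\omega_i\le\sqrt\epsilon$, the sum has mean at least $c$ and variance at most $C\sqrt\epsilon$, and Chebyshev's inequality applies. Otherwise, condition on every variable except one of weight above $\sqrt\epsilon$. That variable must fall in a given interval of length $2\sqrt\epsilon$, which has uniformly small probability. This proves the claim.

With~\eqref{eq:condense}, we conclude that $\norm{\ind_{S^c}h_k}_1/\norm{h_k}_p\to0$ in probability. Since $|S|=o(n)$, the empirical measure of $f=h_k/\norm{h_k}_p$ tends to $\delta_0$.

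For the last assertion, suppose that the empirical measure of $(z_i,(f_i-a_{z_i})/b)$ converges in $W_p$, with $b>0$. Pass to a subsequence along which all limits hold almost surely. If $b$ stayed bounded along a further subsequence, then so would the centers $a_1,\dots,a_L$, and $|f|^p$ would be uniformly integrable. This is impossible, since $\norm f_p=1$ and $f\to0$ in measure. Hence $b\to\infty$. Then $f/b\to0$ in measure, and the limit is a point mass in each class.
\end{proof}

\section{Proofs for Typical Nodes and Infinite Depth}

\begin{proof}[Proof of Theorem~\ref{thm:typical}(a) and (b)]
If $t<\kappa$, Lemma~\ref{lem:renewal}(a) applies with some $p>1$. It gives $\gamma^{-k}w_k=ZJ^k\ind+o(1)$ in $\ell^p$, uniformly in $k$. Hence $w_k\ge c\gamma^k$ outside $o(n)$ vertices, while $\norm{T^k\ind_{W_n}}_1=\norm{\ind_{W_n}w_k}_1=o(\gamma^k)$. This proves (a).

If $t>\kappa$, apply Lemma~\ref{lem:growth} with $t_0\in(\kappa,t)$. For each $k\ge t\tau$, inequality~\eqref{eq:far} gives
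\[
1-I_k(i,S)\le C\,w_{k-m}(i)/w_k(i)\le Cs_0^{-m/2}
\]
outside $ne^{-c\nu}$ vertices. This proves (b).
\end{proof}

Part (c) needs two more lemmas. The first compares consecutive depths, which Lemma~\ref{lem:growth} does not do.

\begin{lemma}\label{lem:consecutive}
Let $l\sim t\tau$ with $\kappa<t<\infty$. W.h.p., $w_l\le Cw_{l+1}$ outside a set of at most $ne^{-c\nu}$ vertices.
\end{lemma}

\begin{proof}
Let $D=\{x:d_x>\nu^{1.6}\}$. A walk of length $l$ that ends in $\Iset^c\cup D$ has at least $c\nu$ extensions, so these walks contribute at most $Cw_{l+1}$ to $w_l$. Consider a walk $x_0,\dots,x_l$ that ends in $\Iset\setminus D$. Let $j\in\{1,2,3,4\}$ be the smallest index with $x_{l-j}\in D$, and let $j=4$ if there is none. Put $y=x_{l-j}$.

Suppose that $y\notin\Cset$. The ball of radius $4$ around $y$ has at most one cycle and at most $\nu^{3/2}$ irregular vertices. A forest of maximum degree $\Delta$ has adjacency norm at most $2\sqrt\Delta$, so after $D$ is deleted the ball has adjacency norm at most $3\nu^{0.8}$. By Cauchy--Schwarz, the number of choices for the last $j$ steps is at most
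\begin{align*}
\sqrt{d_y}\,(3\nu^{0.8})^{j-1}\nu^{3/4}&\le C\nu^{-0.05}\,d_y\nu^{j-1}&&\text{if }y\in D,\\
(3\nu^{0.8})^4\nu^{3/4}&\le C\nu^{-0.05}\,\nu^4&&\text{if }y\notin D.
\end{align*}
Summing over the first $l-j$ steps, we obtain
\begin{equation}\label{eq:lastfour}
w_l\le Cw_{l+1}+C\nu^{-0.05}\sum_{j=0}^4w_{l-j}+\sum_{j=1}^4T^{l-j}\ind_\Cset.
\end{equation}
Condition~\eqref{eq:condition} holds for $p=2$ and any fixed depth constant when $\zeta$ is large. By Lemma~\ref{lem:renewal}(b),
\[
\norm{T^{l-j}\ind_\Cset}_1\le\norm{w_{l-j}}_2\,(|\Cset|/n)^{1/2}\le\exp(C\tau-\nu^{2.2}/2).
\]
Thus the last sum in~\eqref{eq:lastfour} is $o(1)$ outside $ne^{-\nu}$ vertices. By Lemma~\ref{lem:growth}, outside $ne^{-c\nu}$ vertices we have $w_l\ge1$ and $w_{l-j}\le2(w_l+w_{l+1})$ for $0\le j\le4$. Hence~\eqref{eq:lastfour} gives $w_l\le Cw_{l+1}+o(1)w_l$ there.
\end{proof}

The second lemma says that neighbor sums of a sparse function are distributed as if the edges were freshly sampled, even when the function depends on the graph.

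\begin{lemma}\label{lem:vc}
Let $\epsilon_n\to0$. W.h.p., uniformly over classes $a$, intervals $\mathcal J\subset\reals$, and functions $g:[n]\to\reals$ supported on at most $\epsilon_nn$ vertices,
\[
\frac{|\{i:z_i=a,\ (Ag)_i\in\mathcal J\}|}{|\{i:z_i=a\}|}=\pr\Bigl(\sum_j\xi_jg_j\in\mathcal J\Bigr)+o(1).
\]
Here the probability is over independent $\xi_j\sim\mathrm{Bernoulli}(\nu B_{az_j}/n)$, with $g$ held fixed.
\end{lemma}

\begin{proof}
Fix a set $P$ of size $\lceil\epsilon_nn\rceil$. The rows $(A_{ij})_{j\in P}$, for $i\notin P$ in class $a$, are $N\ge cn$ independent copies of $(\xi_j)_{j\in P}$. For $g$ supported on $P$, the events in question are intersections of two half-spaces in $\reals^P$. By Sauer's lemma, they cut out at most $\mathcal N=(2en/(|P|+1))^{2(|P|+1)}=e^{o(n)}$ subsets of any $2N$ points. The Vapnik--Chervonenkis inequality~\cite{VC71} bounds the probability of a uniform deviation above a fixed $y>0$ by $4\mathcal Ne^{-Ny^2/8}$. A union bound over the $e^{o(n)}$ choices of $P$ finishes the proof.
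\end{proof}

We also use Esseen's inequality~\cite{Es68}. If $\Xi_j$ are independent random variables and $\Xi_j'$ are independent copies, then every interval $\mathcal J$ of length $\ell$ satisfies
\begin{equation}\label{eq:esseen}
\pr\Bigl(\sum_j\Xi_j\in\mathcal J\Bigr)\le C\Bigl(\sum_j\ex\min\{1,(\Xi_j-\Xi_j')^2/\ell^2\}\Bigr)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:typical}(c)]
Suppose that the measures are tight. We will show that large values at depth $k-1$ carry negligible mass, which is incompatible with excess growth.

Let $f_j=\nu^kw_{k-j}/\max_ab_a$ for $j=0,1,2$, so that $f_0=Tf_1$ and $f_1=Tf_2$. Rescale $b=(b_a)$ so that its largest entry, say $b_{a_*}$, is one. By tightness and Markov's inequality, there is a constant $x$ such that, for large $n$ and with probability at least $1/2$:
\begin{enumerate}[(i)]
\item $|f_0-Zb|\le\nu^{-0.45}$ outside $o(n)$ vertices;
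\item $|f_0-1|\le x\nu^{-1/2}$ on at least two thirds of class $a_*$.
\end{enumerate}
We work on the intersection of this event with the high-probability events above. By Lemmas~\ref{lem:growth} and~\ref{lem:consecutive}, there is a set $\mathcal B$ of size $o(n/\nu)$ outside which
\begin{equation}\label{eq:three}
f_1\le Cf_0,\qquad f_2\le Cf_1,\qquad f_2\le(1+o(1))f_0/s_0.
\end{equation}
In particular, for a suitable constant $C_1$, the function $g=f_1\ind_{\{f_1>C_1\}}$ is supported on $o(n)$ vertices.

On $S^c$ we have
\[
T(f_1-g)=R\ind_{\Iset^c}(f_1-g)+E_{\Iset^c}(f_1-g).
\]
The first term is constant on each class. The second has $\ell^2$ norm $O(\nu^{-1/2})$ by Lemma~\ref{lem:l2}(a). Since $Ag=\nu f_0-\nu T(f_1-g)$, properties (i) and (ii) and Chebyshev's inequality have two consequences. On at least half of class $a_*$, the values of $Ag$ lie in an interval of length $C\sqrt\nu$. On a fraction $1-o(1)$ of that class, they lie in an interval of length $\nu^{0.6}$. By Lemma~\ref{lem:vc}, the sum $\sum_j\xi_jg_j$ falls in these intervals with probabilities at least $1/2-o(1)$ and $1-o(1)$, respectively.

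Applying~\eqref{eq:esseen} to the first interval gives
\begin{equation}\label{eq:truncated}
\frac1n\sum_j\min\{g_j^2,\nu\}\le C.
\end{equation}
The second interval forces $F=\{f_1>\nu^{0.6}\}$ to have size $o(n/\nu)$. Otherwise, along a subsequence, choose $F'\subset F$ with $\sum_{j\in F'}\ex\xi_j\to c'\in(0,1]$. The partial sum over $F'$ is zero with probability $e^{-c'}+o(1)$, and it exceeds $\nu^{0.6}$ when it is not zero. Conditioning on the other terms, we see that every interval of length $\nu^{0.6}$ has probability at most $\max\{e^{-c'},1-e^{-c'}\}+o(1)$ under the full sum. This is a contradiction.

For any set $W$ of size $o(n)$, split the values of $f_1$ at $C_1$ and at $\sqrt\nu$. By~\eqref{eq:truncated},
\begin{equation}\label{eq:ui}
\norm{\ind_{W\setminus F}f_1}_1\le C_1|W|/n+C(|W|/n)^{1/2}+C\nu^{0.6}/\nu=o(1).
\end{equation}
Let $O=(F\cup\mathcal B\cup\Iset)^c$, and let $O'$ consist of the vertices of $O$ whose neighbors all lie in $O$. Regular vertices have degree at most $2\beta\nu$, so the complement of $O'$ has size at most $|S|+(1+2\beta\nu)|F\cup\mathcal B|=o(n)$. By the symmetry of $T$ and~\eqref{eq:regular},
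\[
\ip{Zu,\ind_{O'}f_j}\le\ip{TZu,\ind_Of_{j+1}}\le(1+\delta)\ip{Zu,\ind_Of_{j+1}},\qquad j=0,1.
\]
By~\eqref{eq:ui}, $\ip{Zu,\ind_Of_1}=\ip{Zu,\ind_{O'}f_1}+o(1)$. Next, (i) and~\eqref{eq:three} give $f_2\le Zb/s_0+o(1)$ on $O$, apart from $o(n)$ vertices. Those vertices contribute $o(1)$ to $\norm{\ind_Of_2}_1$, by $f_2\le Cf_1$ and~\eqref{eq:ui}. Combining these estimates,
\[
\ip{Zu,Zb}-o(1)\le\ip{Zu,\ind_{O'}f_0}\le(1+\delta)^2\ip{Zu,\ind_Of_2}+o(1)\le\frac{\ip{Zu,Zb}}{s_0}+o(1).
\]
This is impossible, because $s_0>1$ and $\ip{Zu,Zb}\ge c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eig}]
Let $\lambda$ be the largest eigenvalue of $T$. Suppose that $\alpha<1$, and fix $s\in(\alpha,1)$. W.h.p., $V_s=[n]$. Let $R'$ be $R$ with its leading rank-one component removed. Lemma~\ref{lem:l2} and~\eqref{eq:orth} give $\norm{R'+E}_2\le1-c$. By Weyl's inequalities, all eigenvalues of $T$ except the largest have modulus at most $1-c$.

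Apply Lemma~\ref{lem:renewal}(a) with $X=\ind$, $K=\infty$ and $p\ge2$. For fixed large $n$, the norms $\norm{\gamma^{-k}w_k}_2$ stay bounded away from $0$ and $\infty$ as $k\to\infty$. Since $\gamma=1+o(1)$, this forces $\lambda=\gamma$, and then $\gamma^{-k}w_k\to\ip{\varphi,\ind}\varphi$. The same lemma shows that this limit is within $o(1)$ of $ZJ^\infty\ind=(\sum_a\pi_au_a)Zu$ in $\ell^2$. Hence $\ip{\varphi,\ind}=\sum_a\pi_au_a+o(1)$. The first assertion follows by letting $k\to\infty$ in Theorem~\ref{thm:clt} and dividing by this number.

If $\alpha>1$, the graph w.h.p.\ contains a star of degree at least $s\nu^2$ for some $s>1$, by the proof of Lemma~\ref{lem:lower}. Thus $\lambda\ge\sqrt s$, and~\eqref{eq:far} gives
\[
\ip{\varphi,\ind_{S^c}}=\lambda^{-m}\ip{\varphi,T^m\ind_{S^c}}\le Cs^{-m/2}\norm\varphi_1=o(\norm\varphi_1).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

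\bibitem{AV26}
A.~A. Amini and L.~Vinas.
Wasserstein concentration of empirical measures for dependent data via the method of moments.
arXiv:2601.07228, 2026.

\bibitem{Bar26}
A.~R. Baranwal.
The value of depth in message passing on sparse graphs: A Kesten--Stigum dichotomy.
arXiv:2607.16676, 2026.

\bibitem{BBK19}
F.~Benaych-Georges, C.~Bordenave, and A.~Knowles.
Largest eigenvalues of sparse inhomogeneous Erd\H{o}s--R\'enyi graphs.
\emph{Ann. Probab.}, 47:1653--1676, 2019.

\bibitem{Es68}
C.-G. Esseen.
On the concentration function of a sum of independent random variables.
\emph{Z. Wahrsch. Verw. Gebiete}, 9:290--308, 1968.

\bibitem{FO05}
U.~Feige and E.~Ofek.
Spectral techniques applied to sparse random graphs.
\emph{Random Structures Algorithms}, 27:251--275, 2005.

\bibitem{GM90}
J.~G\"artner and S.~A. Molchanov.
Parabolic problems for the Anderson model.~I. Intermittency and related topics.
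\emph{Comm. Math. Phys.}, 132:613--655, 1990.

\bibitem{KS03}
M.~Krivelevich and B.~Sudakov.
The largest eigenvalue of sparse random graphs.
\emph{Combin. Probab. Comput.}, 12:61--72, 2003.

\bibitem{LLV17}
C.~M. Le, E.~Levina, and R.~Vershynin.
Concentration and regularization of random graphs.
\emph{Random Structures Algorithms}, 51:538--561, 2017.

\bibitem{MZN14}
T.~Martin, X.~Zhang, and M.~E.~J. Newman.
Localization and centrality in networks.
\emph{Phys. Rev. E}, 90:052808, 2014.

\bibitem{VC71}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory Probab. Appl.}, 16:264--280, 1971.

\bibitem{VA25}
L.~Vinas and A.~A. Amini.
A CLT for polynomial GNNs on community-based graphs.
In \emph{Advances in Neural Information Processing Systems}, 2025.

\bibitem{Wang24}
R.~Wang, A.~Baranwal, and K.~Fountoulakis.
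Analysis of corrected graph convolutions.
arXiv:2405.13987, 2024.

\bibitem{Wu23}
X.~Wu, Z.~Chen, W.~Wang, and A.~Jadbabaie.
A non-asymptotic analysis of oversmoothing in graph neural networks.
arXiv:2212.10701, 2022.

\bibitem{Xu18}
K.~Xu, C.~Li, Y.~Tian, T.~Sonobe, K.~Kawarabayashi, and S.~Jegelka.
Representation learning on graphs with jumping knowledge networks.
In \emph{International Conference on Machine Learning}, 2018.

\end{thebibliography}

\end{document}
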